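# PROP1 and Fractional Pareto Optimality Are Incompatible Among Couples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider indivisible goods that are divided among $n$ couples, whose partners share a bundle but have their own additive valuations. Gölz and Yaghoubizade showed that some fractionally Pareto optimal (fPO) allocation is proportional up to one good (PROP1) for every first partner and up to two goods for every second partner. We prove limits on improving either guarantee.

For every $n\ge 12$, there are instances in which no fPO allocation is PROP1 for everyone, and deciding whether one exists is NP-complete. Requiring fPO can force $\Omega(n)$ agents to violate PROP1. If an fPO allocation must be PROP1 for the first partners, a second partner may have to fall short of her share by almost $3/2$ times her best good. For algorithms that round a proportional fractional allocation of maximum welfare within its support, this bound rises to the optimal value $2$.

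Even without an efficiency requirement, six or more couples cannot be guaranteed envy freeness up to one good (EF1) for the first partners together with PROP1 for the second. This answers a question of Gölz and Yaghoubizade. More generally, guaranteeing EF$a$ and PROP$b$ requires $a+b=\Omega(\sqrt n)$, which is tight.

## 1 Introduction

Twelve couples are closing down the community workshop that they have run together, and its tools need new homes. A tool that goes to a household can be used by both partners, but the partners need not want the same things: one may care about the lathe and the other about the kiln. The members have two wishes. The division should be *efficient*, in the sense that no other arrangement, including a lottery, helps someone at no cost to the others. It should also be *proportional up to one good (PROP1)*: each member should value her household's tools, together with one more tool, at no less than a twelfth of the workshop.

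If all members lived alone, both wishes could be granted [4, 2]. For couples, Gölz and Yaghoubizade [10] come very close. Their iterative-rounding algorithm finds an allocation that is efficient in the above sense, known as *fractional Pareto optimality (fPO)*, and that is PROP1 for one designated partner in each couple. The other partner may need two extra goods (PROP2).

This second good looks like an artifact of the analysis. Gölz and Yaghoubizade conjecture that PROP1 allocations exist for all couples, and a variant of their algorithm returned an allocation that is both fPO and PROP1 on every one of more than 13,000 test inputs. They also ask whether one partner can be promised the stronger axiom of *envy freeness up to one good (EF1)* while the other is promised PROP1. This leads to our question:

> *How far can the guarantee of either partner be raised, if the other partner's guarantee is to be kept?*

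### 1.1 Our Techniques and Results

Our main result, in Section 3, is that the second good is necessary. For every $n\ge12$, there is an instance with $n$ couples that has PROP1 allocations, none of which is fPO. Deciding whether PROP1 and fPO can be combined is NP-complete (Theorem 5). Thus, PROP2 cannot be replaced by PROP1 in the theorem of [10], and their conjecture cannot be proved by any method that always returns fPO allocations.

We then measure the size of the conflict.

- An fPO allocation may have to violate PROP1 for $n/24-1$ agents (Theorem 6).
- Measure an agent's shortfall from proportionality in multiples of her best good. Under fPO, no bound below $3/2$ can be guaranteed to the second partners while the first partners are PROP1, and no bound below $9/8$ can be guaranteed to both (Theorem 8).
- If one starts from a proportional fractional allocation of maximum utilitarian welfare, as [10] does, then no way of rounding within its support guarantees PROP1 to the first partners and a bound below $2$ to the second (Theorem 9).

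The difficulty is that an agent only has a claim under PROP1 if she likes more than $n$ goods, and then there are many ways to satisfy her. We let all couples like the same goods, but give each good a *home*, a set of couples who value it slightly more. Efficiency alone does not keep goods at home. It does so when a fractional allocation can provide every agent with the same amount of liked goods while moving less. We therefore look for structures that can be served at home fractionally but not discretely. For the bound of $3/2$, we use long rings of couples in which efficiency leaves almost half of the second partners with a good they do not need.

In Section 4, we turn to the first partner and drop efficiency. A small example shows that EF1 for the first partners and PROP1 for the second cannot be guaranteed for $n\ge6$ (Theorem 10). For large $n$, no constant relaxations of the two axioms are compatible, even for binary valuations (Theorem 12).

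### 1.2 Related Work

For individuals, PROP1 was introduced by Conitzer, Freeman, and Shah [7]. Barman and Krishnamurthy [4] and Aziz, Moulin, and Sandomirskiy [2] combine it with fPO by rounding fractional allocations. Freeman, Shah, and Vaish [9] obtain efficient lotteries over PROP1 allocations.

The closest work is that of Gölz and Yaghoubizade [10]. Their impossibility and hardness results for PROP1 need groups of three. Bu et al. [5] study a model equivalent to couples and guarantee PROP-$O(\log n)$. For two groups, the existence of EF1 allocations is studied in [12, 5, 10, 1]. Discrepancy theory gives asymptotic bounds for general groups [15, 6, 14, 17]. To our knowledge, no earlier lower bound excludes PROP1 for couples, with or without efficiency.

Dupré la Tour [8] shows that $n$ couples may require EF$c$ with $c=\Omega(\sqrt n)$ when *both* partners demand approximate envy freeness. Since EF$c$ implies PROP$c$, Theorem 12 strengthens this bound, up to the constant. We borrow his complementary partners, as well as the half-integral averages of Manurangsi and Meka [14]. His argument first shows that all bundles have nearly equal size, which need not hold in our setting, so we average over couples instead. Our encoding of three-dimensional matchings in Section 3.2 adapts the scheduling reduction of Lenstra, Shmoys, and Tardos [13].

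## 2 Preliminaries

An instance has a finite set $M$ of goods and a set $\mathcal G$ of $n\ge2$ couples. Couple $g$ consists of a first partner $(g,1)$ and a second partner $(g,2)$, with nonnegative additive valuations $u_{g1}$ and $u_{g2}$. A *fractional allocation* $x$ gives a share $x_{\alpha g}\ge0$ of good $\alpha$ to couple $g$, where $\sum_g x_{\alpha g}=1$. We write $u_{gi}(x)=\sum_\alpha x_{\alpha g}u_{gi}(\alpha)$, and call $x$ *proportional* if $u_{gi}(x)\ge u_{gi}(M)/n$ for all agents. An *allocation* $B=\{B_g\}_{g\in\mathcal G}$ is a fractional allocation whose shares are all $0$ or $1$.

For an agent $(g,i)$, an allocation is

- *EF$k$* if, from each other bundle, one can delete at most $k$ goods so that she values the rest at most $u_{gi}(B_g)$;
- *PROP$k$* if one can add at most $k$ goods to $B_g$ so that she values it at least $u_{gi}(M)/n$;
- *within $c$ goods of proportionality*, for a real $c\ge0$, if $u_{gi}(B_g)+c\max_{\alpha\in M}u_{gi}(\alpha)\ge u_{gi}(M)/n$.

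A PROP$k$ allocation is within $k$ goods of proportionality, so lower bounds for the last notion carry over to PROP$k$.

A fractional allocation is *fPO* if no fractional allocation is weakly better for all agents and strictly better for one. Given weights $w_{gi}$, we call $w_{g1}u_{g1}(\alpha)+w_{g2}u_{g2}(\alpha)$ the *bid* of couple $g$ for $\alpha$. We use the following characterization.

**Proposition 1** (Varian [18]; for groups, [10, Appendix C]). *A fractional allocation $x$ is fPO if and only if there are weights $w_{gi}>0$ for which it maximizes $W(x)=\sum_{g,i}w_{gi}u_{gi}(x)$, that is, for which every good goes only to highest bidders.*

Finally, we write $z^+=\max(z,0)$.

## 3 Proportionality and Efficiency Among Couples

### 3.1 Goods with Homes

All instances in this section have three types of goods. Every first partner *likes* the *1-goods*, every second partner likes the *2-goods*, and everybody likes the *joint goods*. Each good $\alpha$ has a *home* $H(\alpha)\subseteq\mathcal G$. For a parameter $\varepsilon>0$, the valuations are

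$$
u_{gi}(\alpha)=\begin{cases}1+\varepsilon&\text{if $(g,i)$ likes $\alpha$ and $g\in H(\alpha)$},\\ 1&\text{if $(g,i)$ likes $\alpha$ and $g\notin H(\alpha)$},\\ 0&\text{otherwise.}\end{cases}
$$

A share of $\alpha$ is *at home* if it is held by a couple in $H(\alpha)$, and *away* otherwise. A good with an empty home is a *spare* good. Spare goods are always away.

The *count* $N_{gi}(x)$ is the total amount of goods liked by $(g,i)$ that her couple receives in $x$. If $L_i$ denotes the number of goods liked by the $i$-th partners, then $\sum_gN_{gi}(x)=L_i$ for every $x$. An allocation is *covering* if all counts are at least $1$.

**Lemma 2.** *Suppose that $c_i(1+\varepsilon)<L_i/n$ for $i=1,2$. If an allocation is within $c_i$ goods of proportionality for every agent $(g,i)$, then it is covering.*

*Proof.* An agent with count $0$ has utility $0$. Her best good is worth at most $1+\varepsilon$, and her proportional share is at least $L_i/n$. ∎

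Next, we describe what efficiency means in these instances. Fix an fPO allocation $B$ and weights as in Proposition 1. Let $w_g(\alpha)$ be the total weight of those partners in $g$ who like $\alpha$. For every fractional allocation $x$,

$$
W(x)=(1+\varepsilon)\sum_{g,i}w_{gi}N_{gi}(x)-\varepsilon\,\mathrm{cost}(x),\qquad \mathrm{cost}(x)=\sum_{\alpha}\sum_{g\notin H(\alpha)}x_{\alpha g}w_g(\alpha).\tag{1}
$$

Hence, $B$ has minimum cost among all fractional allocations with the same counts.

Set $\pi_1=\max_gw_{g1}$, $\pi_2=\max_gw_{g2}$, and $\pi_J=\max_g(w_{g1}+w_{g2})$. As the weights are positive,

$$\pi_2<\pi_J\le\pi_1+\pi_2.\tag{2}$$

Every couple $h$ bids at least $w_h(\alpha)$ for $\alpha$, and a couple outside of $H(\alpha)$ bids exactly this amount. Therefore:

> $(*)$ If $B$ gives $\alpha$ to a couple $g\notin H(\alpha)$, then the highest bid for $\alpha$ is $w_g(\alpha)$, and it equals $\pi_1$, $\pi_2$, or $\pi_J$ according to the type of $\alpha$.

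Let $a_1(x)$ be the amount of 1-goods that is away in $x$. Let $a_2(x)$ be the combined amount of 2-goods and joint goods that is away. The following lemma lets us argue about efficiency without knowing the weights.

**Lemma 3.** *Let $B$ be an fPO allocation. Let $x$ be a fractional allocation with the same counts that keeps all joint goods at home and satisfies $a_i(x)\le a_i(B)$ for $i=1,2$. Then both inequalities are equalities, and $B$ also keeps all joint goods at home.*

*Proof.* Suppose that $j$ joint goods are away in $B$. By $(*)$ and (1),

$$\pi_1a_1(B)+\pi_2a_2(B)+(\pi_J-\pi_2)j=\mathrm{cost}(B)\le\mathrm{cost}(x)\le\pi_1a_1(x)+\pi_2a_2(x).$$

The claim follows because $\pi_1$, $\pi_2$, and $\pi_J-\pi_2$ are positive. ∎

### 3.2 Impossibility of PROP1 and fPO

Let $X_1,X_2,X_3$ be disjoint sets of size $k$, and let $T\subseteq X_1\times X_2\times X_3$ consist of $n\ge 2$ triples. A *fractional perfect matching* assigns numbers $f_t\ge0$ to the triples so that the triples containing any given element sum to $1$. It is a *perfect matching* if all $f_t$ are $0$ or $1$.

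If $T$ has a fractional perfect matching, we define an instance $I(T)$ with $\varepsilon=1/(2n)$. Its couples are the triples. Writing $T_e$ for the set of triples that contain $e$, its goods are

- for $i=1,2$ and each $e\in X_i$, one $i$-good with home $T_e$;
- for each $e\in X_3$, a set of $|T_e|-1$ joint goods with home $T_e$;
- one spare 1-good and one spare 2-good.

There are $n-k$ joint goods, so $L_1=L_2=n+1$. By Lemma 2, every PROP1 allocation is covering. Conversely, in a covering allocation, every agent reaches utility at least $2\ge(1+\varepsilon)(n+1)/n$ by adding a liked good from another bundle. So the PROP1 allocations of $I(T)$ are exactly the covering ones. They always exist: give joint goods to $n-k$ couples, and a 1-good and a 2-good to each of the others.

**Lemma 4.** *If $T$ has a perfect matching, then $I(T)$ has an allocation that is PROP1 and fPO. If at least three connected components of $T$ have no perfect matching, then it has none.*

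*Proof.* Given a perfect matching, give each matched triple the goods of its elements in $X_1$ and $X_2$. Give each other triple one joint good of its element in $X_3$, and allocate the spare goods arbitrarily. This allocation is covering. It is fPO by Proposition 1 with all weights equal to $1$.

For the second claim, let $B$ be covering and fPO. Since $L_i=n+1$, exactly one $i$-th partner has count $2$, and the others have count $1$. Let $f$ be a fractional perfect matching. Give each triple $t$ an $f_t$ share of the goods of its elements in $X_1$ and $X_2$, and an amount $1-f_t$ of the joint goods of its element in $X_3$. This uses up all goods except the spare ones and makes all counts equal to $1$. Now give the spare $i$-good to the couple whose $i$-th partner has count $2$ in $B$.

The resulting $x$ has the same counts as $B$, keeps the joint goods at home, and satisfies $a_i(x)=1\le a_i(B)$. By Lemma 3, the two spare goods are the only goods that are away in $B$.

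Consider a component whose couples receive no spare good. For each of its elements $e\in X_3$, choose a triple in $T_e$ that receives no joint good. This is possible because only $|T_e|-1$ joint goods are at home there. As $B$ is covering, each chosen triple holds the goods of its elements in $X_1$ and $X_2$. So the chosen triples are pairwise disjoint. Because of $f$, the component has equally many elements in $X_1$, $X_2$, and $X_3$, so the chosen triples match it perfectly. Thus, at most two components lack a perfect matching. ∎

Our basic obstruction is the following *block* on four couples $a,b,c,d$. Let $X_1=\{ac,bd\}$, $X_2=\{ad,bc\}$, and $X_3=\{ab,cd\}$, and identify each couple with the triple of pairs that contain it. The block contributes six goods:

| type | homes of the two goods |
|---|---|
| 1-good | $\{a,c\}$ and $\{b,d\}$ |
| 2-good | $\{a,d\}$ and $\{b,c\}$ |
| joint good | $\{a,b\}$ and $\{c,d\}$ |

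Setting $f_t=1/2$ gives a fractional perfect matching. There is no perfect matching, since any two of the triples intersect.

**Theorem 5.** *For every $n\ge12$, there is an instance with $n$ couples that has PROP1 allocations but no allocation that is both PROP1 and fPO. Moreover, deciding whether an instance with couples has an allocation that is PROP1 and fPO is NP-complete.*

*Proof.* For the first claim, apply Lemma 4 to the disjoint union of three blocks and $n-12$ isolated triples.

The decision problem is in NP because fPO can be checked by linear programming. For hardness, we reduce from 3-Dimensional Matching [11]. Given a set of triples, test by linear programming whether it has a fractional perfect matching. If not, output the above instance with twelve couples. Otherwise, output $I(T)$, where $T$ consists of three disjoint copies of the given triples. By Lemma 4, the output has a PROP1 and fPO allocation exactly if the input has a perfect matching. ∎

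Randomization does not help. If the expectation of a lottery is fPO, then, by Proposition 1, so is every allocation that it draws with positive probability. In the instances of Theorem 5, every lottery over PROP1 allocations is therefore Pareto dominated in expectation.

One might still hope to combine fPO with PROP1 for all but a few agents. This is also impossible.

**Theorem 6.** *For every $n$ divisible by $4$, there is an instance with $n$ couples in which every fPO allocation violates PROP1 for at least $n/24-1$ agents.*

*Proof.* Let $T$ consist of $q=n/4$ blocks, and let $B$ be an fPO allocation of $I(T)$ with weights $w$. For a set of goods $S$, let $p(S)$ be the sum of their highest bids. Call a block *exact* if its eight agents all have count $1$.

Fix an exact block, and let $\omega$ be the total weight of its agents. Let $S$ be the set of goods that its couples hold, and let $O$ be its own six goods. Some good in $S$ is away, since otherwise we would obtain a perfect matching of the block as in Lemma 4. Hence, $p(S)<(1+\varepsilon)\omega$. On the other hand, the highest bid for a good in $O$ is at least the average bid of its two home couples. Summing over $O$ gives $p(O)\ge(1+\varepsilon)\omega$.

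If $S$ contains $j$ joint goods, it contains $4-j$ goods of each other type, whereas $O$ contains two goods of each type. All goods in the symmetric difference of $S$ and $O$ are away. By $(*)$,

$$0>p(S)-p(O)=(j-2)(\pi_J-\pi_1-\pi_2),$$

and (2) implies $j\ge3$. As there are only $2q$ joint goods, at least $q/3$ blocks are not exact.

Let $D$ be the number of agents with count $0$, all of whom violate PROP1. The counts of the $2n$ agents sum to $2n+2$, so at most $D+2$ agents have a count above $1$. Hence, $2D+2\ge q/3$, that is, $D\ge n/24-1$. ∎

### 3.3 A Shortfall of One and a Half Goods

In the instances above, an agent who receives nothing misses her share by only slightly more than one good. To force a larger shortfall, we need instances in which the second partners like far more than $n$ goods, and in which still no fPO allocation is covering.

For $r\ge2$, a *ring* consists of $2r$ couples arranged in a cycle. Between any two neighbors lies a *ring good*, whose home consists of these two couples. The ring goods alternate between joint goods and 1-goods, so that each couple is adjacent to one of each type. The couples in even positions form one *side* of the ring, and those in odd positions form the other. For each side, there are $r-1$ 2-goods whose home is that side. For $r=2$, a ring is a block.

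We take $q$ disjoint rings and add $s_1$ spare 1-goods and $s_2$ spare 2-goods. Then,

$$n=2rq,\qquad L_1=n+s_1,\qquad L_2=q(3r-2)+s_2.$$

The idea is that covering the first partners of a ring sends all of its joint goods to the same side. The other side is then one 2-good short and must import one. The fortunate side has no need for its own 2-goods, but we will see that it cannot efficiently give up any of them.

**Lemma 7.** *If $(r-1)s_1+s_2<q$, then, for every $\varepsilon>0$, no covering allocation is fPO.*

*Proof.* Suppose that $B$ is covering and fPO. For a side $C$, let $N_C=\sum_{g\in C}N_{g2}(B)$. Write

$$N_C=h_C+k_C+o_C,$$

where $h_C$ counts the joint goods that the couples of $C$ hold at home, $k_C\le r-1$ counts the 2-goods that they hold at home, and $o_C$ counts the remaining goods of these two types that they hold. Note that $a_2(B)=\sum_Co_C$.

**Fractional alternatives.** Choose integers $t_C\ge0$ that add up to $r$ over the two sides of each ring. We define a fractional allocation $x^t$ with the same counts as $B$.

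First, each couple in $C$ receives a $t_C/r$ share of its adjacent joint good and a $1-t_C/r$ share of its adjacent 1-good. This allocates the ring goods completely and at home. So far, every first partner has count $1$ and every second partner has count at most $1$.

Second, we use the spare 1-goods and all 2-goods to raise each count to its value in $B$. No count is too high already because $B$ is covering, and supply equals demand because the counts of the $i$-th partners in $B$ sum to $L_i$. In this step, side $C$ needs an amount $N_C-t_C$ of 2-goods, and we let every side use its own 2-goods first. Thus,

$$a_1(x^t)=s_1\le a_1(B),\qquad a_2(x^t)=\sum_C\big(N_C-t_C-(r-1)\big)^+.\tag{3}$$

Whenever $t_C\ge h_C$, the term of $C$ in (3) is at most $o_C$.

**All ring goods are at home.** A ring has $r$ joint goods, so the numbers $h_C$ of its two sides add up to at most $r$. We can therefore choose $t_C\ge h_C$ for all sides, which gives $a_2(x^t)\le a_2(B)$. By Lemma 3, $B$ keeps all joint goods at home and satisfies $a_1(B)=s_1$. So all ring goods are at home in $B$, and the numbers $h_C$ add up to exactly $r$ in each ring.

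**Rings without a spare 1-good.** Consider a ring whose couples receive no spare 1-good. Its $2r$ first partners are covered by its $2r$ ring goods, so each couple holds exactly one of its two adjacent goods. Then either all couples hold the good to their left, or all hold the good to their right. In both cases, one side $C$ holds all joint goods and the other side $C'$ holds none. That is, $h_C=r$ and $h_{C'}=0$. Since $B$ is covering, $N_{C'}\ge r$.

We claim that $k_C=r-1$. Suppose instead that $k_C\le r-2$. Set $t_C=r-1$ and $t_{C'}=1$, and set $t=h$ on all other sides. The term of $C$ in (3) is

$$\big(r+k_C+o_C-2(r-1)\big)^+\le o_C.$$

The term of $C'$ is

$$N_{C'}-r=k_{C'}+o_{C'}-r\le o_{C'}-1.$$

Hence, $a_2(x^t)<a_2(B)$, which contradicts Lemma 3. This proves the claim, and it follows that

$$N_C+N_{C'}\ge r+(r-1)+r=3r-1.$$

**Counting.** At most $s_1$ rings receive a spare 1-good, and the counts of the second partners in each of them sum to at least $2r$. Altogether,

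$$q(3r-2)+s_2=L_2\ge q(3r-1)-(r-1)s_1,$$

which contradicts the assumption of the lemma. ∎

**Theorem 8.**

1. *Let $r\ge2$ and $c<3/2-1/r$. There is an instance with $n=2r^2$ couples in which no fPO allocation is PROP1 for all first partners and within $c$ goods of proportionality for all second partners.*
2. *Let $\theta_1,\theta_2\ge0$ satisfy $\theta_2<(r-1)\big(\frac1{2r}-\theta_1\big)$ for some integer $r\ge2$. There is an instance with couples in which no fPO allocation is within $1+\theta_i$ goods of proportionality for every agent $(g,i)$. In particular, for $c<9/8$, an fPO allocation within $c$ goods of proportionality for all agents need not exist.*

*Proof.* For the first claim, take $q=r$, $s_1=1$, and $s_2=0$. Then $L_1/n>1$ and $L_2/n=3/2-1/r>c$. For sufficiently small $\varepsilon$, Lemmas 2 and 7 give the claim.

For the second claim, let $\varphi(r)=(r-1)(\frac1{2r}-\theta_1)$, and take the smallest $r\ge2$ with $\varphi(r)>\theta_2$. By minimality and because $\varphi(1)=0$,

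$$0<\varphi(r)-\varphi(r-1)=\frac1{2r(r-1)}-\theta_1.$$

Set $s_1=\lfloor\theta_1n\rfloor+1$ and $s_2=q-1-(r-1)s_1$. Since $s_2\ge q\big(1-2r(r-1)\theta_1\big)-r$, this number is nonnegative for large $q$, and Lemma 7 applies. We have $L_1/n>1+\theta_1$, and $L_2/n$ tends to $1+\varphi(r)>1+\theta_2$ as $q$ grows. So Lemma 2 applies for large $q$ and small $\varepsilon$. The final statement is the case $r=2$ and $\theta_1=\theta_2<1/8$. ∎

### 3.4 A Shortfall of Two Goods for Rounding

Both implementations in [10] start from a fractional allocation $x^*$ that maximizes utilitarian welfare among the proportional ones. They return a *rounding* of $x^*$, by which we mean an allocation that gives $\alpha$ to $g$ only if $x^*_{\alpha g}>0$. For this starting point, the constant $2$ is optimal, however the rounding is chosen.

**Theorem 9.** *Let $r\ge2$ and $c<2-2/r$. There is an instance with $n=2r(2r-1)$ couples with the following property. If $x^*$ maximizes utilitarian welfare among the proportional fractional allocations, then no rounding of $x^*$ is PROP1 for all first partners and within $c$ goods of proportionality for all second partners.*

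*Proof.* A *fan* consists of $r$ paths, each with couples numbered $1,\dots,2r-1$. It has the following goods:

- between couples $j$ and $j+1$ of each path, a good whose home is these two couples, which is a joint good for odd $j$ and a 1-good for even $j$;
- at the start, one 1-good whose home is the $r$ couples numbered $1$;
- at the end, $r-1$ joint goods whose home is the $r$ couples numbered $2r-1$;
- for each path, $r-1$ 2-goods whose home is its $r$ odd couples;
- $(r-1)(2r-3)$ 2-goods whose home is the $r(r-1)$ even couples of the fan.

The instance consists of two fans and one extra 1-good with home $\mathcal G$.

Consider the following fractional allocation. Each odd couple takes $1/r$ of the 1-good before it and an amount $1-1/r$ of the joint good or goods after it. Each even couple takes $1/r$ of the joint good before it and $1-1/r$ of the 1-good after it. The 2-goods and the extra good are split equally over their homes.

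Every first partner has count $1+1/n$. A second partner has count $(1-\frac1r)+\frac{r-1}r$ in an odd couple and $\frac1r+\frac{2r-3}r$ in an even couple, and both numbers equal $2-2/r$. Hence, $L_1/n=1+1/n$ and $L_2/n=2-2/r$. As every good is at home, this fractional allocation is proportional.

A fractional allocation has maximum utilitarian welfare exactly if every good is at home. Since one such allocation is proportional, $x^*$ and all of its roundings keep every good at home. By Lemma 2 with small $\varepsilon$, it remains to show that no allocation that keeps every good at home is covering.

Suppose that one is, and consider a fan that does not receive the extra good. It has $r(2r-1)$ first partners and equally many goods that they like, so each of its couples holds exactly one of these goods. The good at the start goes to couple $1$ of some path. The next good on this path must then go to couple $2$, and, inductively, every couple on the path holds the good before it. So none of the $r$ odd couples on this path holds a joint good. Only $r-1$ 2-goods are at home with them, and one of their second partners is not covered. ∎

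## 4 Envy Freeness for One Partner

We now drop efficiency and ask whether the first partners can be offered approximate envy freeness while the second partners keep approximate proportionality.

### 4.1 Impossibility of EF1 and PROP1

**Theorem 10.** *For every $n\ge6$, there is an instance with $n$ couples in which no allocation is EF1 for all first partners and PROP1 for all second partners.*

*Proof.* As in the EF1 counterexample of [10], we use four *special* goods and several *common* goods, here $n-1$ of them. Assign to each couple $g$ a pair $S_g$ of special goods so that all six pairs occur. The valuations are:

| valuation | good in $S_g$ | other special good | common good |
|---|---|---|---|
| $u_{g1}$ | $n$ | $0$ | $1$ |
| $u_{g2}$ | $0$ | $1$ | $1$ |

Suppose that an allocation as in the statement exists. Some couple $g$ receives no common good. Its second partner has proportional share $(n+1)/n>1$, so $g$ holds a special good $\beta\notin S_g$. Its first partner values $n+1$ goods positively. If she had none of them, another couple would hold two, which violates EF1. So $g$ also holds some $\alpha\in S_g$.

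Let $h\ne g$ be a couple with $S_h=\{\alpha,\beta\}$. Its first partner has utility at most $n-1$, but she values $B_g$ at least $n$ after the removal of any one good. This is a contradiction. ∎

### 4.2 A Tight Bound for Many Couples

For large $n$, we need sign vectors that have a large positive inner product with every vector on average. Their existence is a standard consequence of Rademacher bounds, and we include the proof.

**Lemma 11.** *If $1\le h\le n/200$, there are $\sigma_1,\dots,\sigma_n\in\{-1,1\}^h$ such that $\frac1n\sum_g\langle\sigma_g,d\rangle^+\ge\|d\|_2/7$ for all $d\in\mathbb R^h$.*

*Proof.* Draw the $\sigma_g$ independently and uniformly. For a unit vector $d$, the variable $\xi=\langle\sigma_1,d\rangle$ is symmetric, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Hölder's inequality gives $\mathbb E|\xi|\ge1/\sqrt3$, and so $\mathbb E\xi^+\ge1/(2\sqrt3)$.

Let $\eta_1,\dots,\eta_n$ be further independent uniform signs. We apply symmetrization and then the contraction lemma for the 1-Lipschitz map $z\mapsto z^+$ [16, Lemmas 26.2 and 26.9]. With suprema over unit vectors $d$,

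$$
\begin{aligned}
\mathbb E\sup_d\Big(\mathbb E\langle\sigma_1,d\rangle^+-\frac1n\sum_g\langle\sigma_g,d\rangle^+\Big)
&\le\frac2n\,\mathbb E\sup_d\sum_g\eta_g\langle\sigma_g,d\rangle^+\\
&\le\frac2n\,\mathbb E\Big\|\sum_g\eta_g\sigma_g\Big\|_2\le2\sqrt{h/n}.
\end{aligned}
$$

Since $1/(2\sqrt3)-2/\sqrt{200}>1/7$, some outcome satisfies the claim for all unit vectors, and hence for all $d$. ∎

**Theorem 12.** *For every $n\ge200$, there is an instance with $n$ couples and values in $\{0,1\}$ in which every allocation that is EF$a$ for all first partners and PROP$b$ for all second partners satisfies*

$$a+b\ge\tfrac1{30}\sqrt{\lfloor n/200\rfloor}.$$

*Proof.* Let $h=\lfloor n/200\rfloor$, and assign the vectors of Lemma 11 to the couples. There are $h$ kinds of goods, with $\lfloor n/2\rfloor$ copies of each. In couple $g$, the first partner has value $1$ for the kinds $j$ with $\sigma_{gj}=1$, and the second partner has value $1$ for the other kinds. All remaining values are $0$.

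Fix an allocation as in the statement, and let $\rho=\lfloor n/2\rfloor/n\in[0.49,0.5]$. Let $d_{\ell j}$ be the number of goods of kind $j$ held by couple $\ell$, minus $\rho$. Then $\sum_\ell d_\ell=0$, and $\|d_\ell\|_2\ge\rho\sqrt h$ for every $\ell$. Set

$$e_\ell=\sum_jd_{\ell j},\qquad F_{g\ell}=u_{g1}(B_\ell)-\frac{u_{g1}(M)}n=\frac{e_\ell+\langle\sigma_g,d_\ell\rangle}2.$$

The guarantee of the first partner in $g$ gives $F_{g\ell}\le F_{gg}+a$ for all $\ell$. That of the second partner gives $e_g-F_{gg}\ge-b$. Together, $\max_\ell F_{g\ell}\le e_g+a+b$. This maximum is nonnegative because $\sum_\ell F_{g\ell}=0$. Hence,

$$F_{g\ell}^+\le e_g+a+b\qquad\text{for all } g,\ell.$$

Since $\sum_ge_g=0$, we can fix a couple $\ell$ with $e_\ell\ge0$. Averaging over $g$ yields

$$a+b\ge\frac1n\sum_gF_{g\ell}^+\ge\frac1{2n}\sum_g\langle\sigma_g,d_\ell\rangle^+\ge\frac{0.49\sqrt h}{14}\ge\frac{\sqrt h}{30}.\qquad∎$$

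The order of this bound is optimal. By Manurangsi and Suksompong [15], $N$ agents with additive valuations, in any number of groups, always admit an EF$c$ allocation with $c=O(\sqrt N)$. Such an allocation is also PROP$c$.

## 5 Conclusion

Among couples, the combination of fPO, PROP1 for one partner, and PROP2 for the other cannot be improved to PROP1 for both partners, nor to EF1 for the first. The first of these limits already separates groups of two from individuals, for whom PROP1 and fPO are always compatible.

Several questions remain. Our results do not refute the conjecture of [10] that PROP1 allocations exist for all couples. They also do not exclude combining PROP1 with Pareto optimality among discrete allocations: in the instances $I(T)$, a discrete Pareto improvement of a covering allocation is again covering. We do not know whether twelve is the smallest number of couples for which PROP1 and fPO conflict. Finally, under fPO and with PROP1 for the first partners, the best shortfall that can be guaranteed to the second partners lies between $3/2$ and $2$ goods. By Theorem 9, going below $2$ would require a different starting point or a method other than rounding.
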